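# Deconvolution of an L₂-convex Function Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An L₂-convex function is the convolution of two L-convex functions, and Tamura proved that the two factors can be chosen so that the infimum in the convolution is attained. This paper shows that such factors can in general be neither detected nor computed. For integer-valued functions on $\mathbf Z^n$ given as a quadratic form plus a periodic function, L₂-convexity is decidable when $n\le 3$ and undecidable for every fixed $n\ge 4$. The conjugate property, M₂-convexity, is undecidable in four variables. Some L₂-convex function of this kind in four variables has no computable factor. For functions in four variables given by finite tables, recognizing L₂-convexity is NP-hard. We also show that it is NP-complete to decide whether an explicitly listed independence system of rank three is the intersection of two matroids.

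## 1 Introduction

Discrete convex analysis [10, 11] is built on two conjugate classes, the L-convex and the M-convex functions. Each is defined by conditions on a few function values. Its duality theory, which contains matroid intersection, leads to two larger classes, the L₂-convex and the M₂-convex functions. These are defined only by the existence of a decomposition into two members of the smaller class. Much is known when a decomposition exists: optimality criteria and proximity theorems [12], polyhedral descriptions [9], relations to other classes [8], and Tamura's theorem [15] that the decomposition can be made exact.

This paper asks the question that comes before these results. Can one tell from the values of a function whether it has a decomposition, and can one find it? We give the definitions and then our answers.

Let $V$ be a nonempty finite set. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, and put $\chi_v=\chi_{\{v\}}$, $\mathbf 1=\chi_V$ and $x(S)=\sum_{v\in S}x(v)$. Componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,g=\{p\mid g(p)<+\infty\}\ne\emptyset$ is *L-convex* if

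**(SBF)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$;

**(TRF)** for some $r\in\mathbf R$, $g(p+\mathbf 1)=g(p)+r$ for all $p$.

A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is *L₂-convex* if there are L-convex functions $g_1,g_2$ with

$$g(p)=(g_1\Box g_2)(p)=\inf\{g_1(p_1)+g_2(p_2)\mid p_1+p_2=p,\ p_1,p_2\in\mathbf Z^V\}.$$

We call $(g_1,g_2)$ a *deconvolution* of $g$, and $g_1,g_2$ its *factors*.

A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,f\ne\emptyset$ is *M-convex* if

**(EXC)** for $x,y\in\mathrm{dom}\,f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

A sum of two M-convex functions whose domains meet is *M₂-convex*. The domain of an M-convex function lies in a hyperplane on which $x(V)$ is constant. For us it will always be

$$H=\{x\in\mathbf Z^V\mid x(V)=0\},$$

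and a function on $H$ is understood to be $+\infty$ elsewhere.

**Example 1** Let $V=\{1,2,3,4\}$ and $g(p)=|p(1)+p(2)-p(3)-p(4)|$. The inequality (SBF) fails for $\chi_1+\chi_3$ and $\chi_2+\chi_3$. Nevertheless $g$ is the convolution of the L-convex functions

$$|p(1)-p(3)|+|p(2)-p(4)|\qquad\text{and}\qquad|p(1)-p(4)|+|p(2)-p(3)|.$$

Thus L₂-convexity differs from L-convexity in four variables. ∎

To pose the recognition problem we need functions with finite descriptions. We call $g:\mathbf Z^V\to\mathbf Z$ *periodic quadratic* if $g(p)=p^\top Ap+\varphi(p)$, where $A$ is a rational matrix and $\varphi$ is invariant under $N\mathbf Z^V$ for some positive integer $N$. It is given by $A$, $N$ and the values of $\varphi$ on one period. Our main result is the following.

**Theorem 2** *Consider the problem of deciding whether a given periodic quadratic function on $\mathbf Z^V$ is L₂-convex.*

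(a) *If $|V|\le3$, the problem is decidable.*

(b) *For every fixed $V$ with $|V|\ge4$, it is undecidable. More precisely, it is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem.*

(c) *For $|V|=4$, it is also undecidable whether a function $K\|x\|_2^2+\varphi(x)$ on $H$ is M₂-convex, given a positive integer $K$ and a function $\varphi:H\to\mathbf Z$ invariant under a given lattice $NH$.*

The undecidability persists if the two factors, or the two summands, are required to be integer-valued. Part (a) rests on the known coincidence of L₂-convexity and L-convexity in at most three variables. So undecidability begins as soon as the two notions differ.

Theorem 2 rules out local axioms for the two classes. Consider a decidable condition that is imposed on every translate of a fixed box and is unaffected by adding an affine function. On a periodic quadratic function it can be tested by inspecting one period. Hence no such condition characterizes L₂-convexity or M₂-convexity in four variables.

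The first application concerns finding a deconvolution that is known to exist. We call a function on $\mathbf Z^V$ *computable* if an algorithm decides whether a point lies in its domain and, if it does, approximates the value to any requested precision.

**Theorem 3** *For $|V|=4$, there is a periodic quadratic L₂-convex function such that neither factor of any of its deconvolutions is computable.*

The second application shows that the problem remains hard when the domain is finite modulo $\mathbf 1$.

**Theorem 4** *Let $|V|=4$. It is NP-hard to decide whether a function $g:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ with $g(p+\mathbf 1)=g(p)$ is L₂-convex, when $\mathrm{dom}\,g$ is finite modulo $\mathbf 1$ and all values on it are listed.*

Finally we treat the corresponding question for matroids. The *intersection* of two matroids is the family of their common independent sets.

**Theorem 5** *It is NP-complete to decide whether an independence system of rank three, given by the list of its independent sets, is the intersection of two matroids.*

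We know of no earlier result on the complexity of recognizing L₂-convex or M₂-convex functions. For matroids, the intersections of two matroids have been characterized among matching systems by Fekete, Firla and Spille [5], and among clique complexes by Kashiwabara, Okamoto and Uno [6]. Bárász et al. [1] proved NP-hardness for a related reconstruction problem, that of finding an exchangeability graph consistent with given minimum-rank values.

The proof of Theorem 2 passes to conjugate functions and uses the three-term Plücker condition of valuated matroids [3]. We follow a summand through nonnegative weights that obey local linear relations, as one follows a Minkowski summand of a polytope through its edge lengths [7]. The new ingredient is a network of tetrahedra in which these relations express Boolean constraints. Undecidability and noncomputability then come from the theorems of Berger [2] and Myers [13] on Wang tiles. Membership in $\Pi^0_1$ comes from Tamura's theorem.

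Section 2 proves Theorem 2. Section 3 derives Theorems 3 and 4 from the same construction, and proves Theorem 5 by a separate reduction.

## 2 Proof of the Main Result

The *conjugate* of $f$ is $f^\bullet(p)=\sup\{\langle p,x\rangle-f(x)\mid x\in\mathbf Z^V\}$ for $p\in\mathbf Z^V$. A *root* is a vector $\chi_u-\chi_v$ with $u\neq v$. We use four known results.

**(K1)** [11, Theorem 6.4] Write $f_y(ij)=f(y+\chi_i+\chi_j)$. A function $f:H\to\mathbf R$ is M-convex if and only if

$$f_y(ij)+f_y(kl)\ge\min\{f_y(ik)+f_y(jl),\ f_y(il)+f_y(jk)\}\tag{1}$$

whenever $y\in\mathbf Z^V$, $y(V)=-2$ and $\{i,j\}\cap\{k,l\}=\emptyset$. Here $i=j$ and $k=l$ are allowed.

**(K2)** [11, Theorem 6.26] A point $x$ of the domain minimizes an M-convex function if no move from $x$ by a root decreases the value.

**(K3)** [11, Theorems 8.12 and 8.36] If $f_1,f_2:H\to\mathbf Z$ are M-convex, then $f_1^\bullet,f_2^\bullet$ are integer-valued L-convex functions and $(f_1+f_2)^\bullet=f_1^\bullet\Box f_2^\bullet$.

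**(K4)** [15, Theorem 2, Propositions 6 and 9, proof of Theorem 16] Let $g:\mathbf Z^V\to\mathbf R$ be L₂-convex. Then $g$ and the factors of any deconvolution satisfy (TRF) with a common $r$. Some deconvolution attains the infimum at every point. If $(p_1,p_2)$ attains it at $p$, then for each $v$ some $(q_1,q_2)$ with $\|q_k-p_k\|_\infty\le1$ $(k=1,2)$ attains it at $p+\chi_v$.

We first relate deconvolutions to sums of M-convex functions. The next inequality is standard, and we include its short proof.

**Proposition 6** *Let $g$ be L-convex, let $p,q\in\mathrm{dom}\,g$ and $t\in\mathbf Z$, and put $S=\{v\mid p(v)-q(v)>t\}$. Then*
$$g(p)+g(q)\ge g(p-\chi_S)+g(q+\chi_S).$$

**Proof.** By (TRF) we may assume $t=0$. Put $s=p\wedge q\in\mathrm{dom}\,g$. Applying (SBF) to the pairs $(p,s+\mathbf 1)$ and $(s+\chi_S,q)$, and using (TRF) in the first case, gives

$$g(p)+g(s)\ge g(s+\chi_S)+g(p-\chi_S),\qquad g(s+\chi_S)+g(q)\ge g(s)+g(q+\chi_S).$$

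Add the two inequalities. ∎

The following proposition adapts the usual proof of conjugacy [11, Chapter 8]. It is needed because the factors may be real-valued, so that integral conjugacy does not apply to them.

**Proposition 7** *Let $f$ be a finite sum of M-convex functions from $H$ to $\mathbf Z$, and let $(g_1,g_2)$ be a deconvolution of $g=f^\bullet$. Then $f_k=g_k^\bullet$ is M-convex with domain $H$ for $k=1,2$, and $f=f_1+f_2$. If $f$ and $g_1$ are computable, so is $f_1$.*

**Proof.** Call a set of the form $\{x+\sigma(\chi_v-\chi_u)\mid v\in V\}$ a *simplex*, where $x\in H$, $u\in V$ and $\sigma=\pm1$. It contains $x$. We claim that for each simplex $Y$ there is $p\in\mathbf Z^V$ such that all points of $Y$ maximize $\langle p,\cdot\rangle-f$.

Such vectors $p$ can be added, so we may assume that $f$ is M-convex. Replacing $f(x)$ by $f(-x)$ if necessary, we may assume $\sigma=1$. Put $p(v)=f(x-\chi_u+\chi_v)-f(x)$. Then $\langle p,\cdot\rangle-f$ is constant on $Y$. Moreover,

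$$f(x-\chi_w+\chi_v)-f(x)\ge p(v)-p(w)\qquad(v,w\in V).$$

This is an equality if $w\in\{u,v\}$. Otherwise it is (1) for $y=x-\chi_u-\chi_w$ and $(i,j,k,l)=(w,w,u,v)$. The claim follows from (K2).

By the claim, $g^\bullet=f$ on $H$. Since $g^\bullet=f_1+f_2$, both $f_k$ are finite on $H$. It follows that $r=0$ in (TRF) for $g_k$, and that $\mathrm{dom}\,f_k=H$. For $x\in H$ define

$$\delta_k(q,x)=g_k(q)+f_k(x)-\langle q,x\rangle\ge0.$$

This depends only on $q$ modulo $\mathbf 1$. From $\delta_k(q,x+\chi_v-\chi_w)\ge0$ we obtain

$$q(v)-q(w)\le\delta_k(q,x)+f_k(x+\chi_v-\chi_w)-f_k(x).\tag{2}$$

Hence the sublevel sets of $\delta_k(\cdot,x)$ are finite modulo $\mathbf 1$.

Take $Y$ and $p$ as in the claim. For $p_1+p_2=p$ and $x'\in Y$,

$$\delta_1(p_1,x')+\delta_2(p_2,x')=g_1(p_1)+g_2(p_2)-g(p).$$

Choose a sequence of pairs along which the right side tends to zero. By (2), some pair recurs infinitely often modulo $\mathbf 1$. Thus for each $k$ there is a vector $p_k$ such that $\delta_k(p_k,\cdot)$ vanishes on all of $Y$.

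We now verify (EXC) for $f_k$. Let $x(u)>y(u)$. Choose $p$ and $q$ with $p(u)=q(u)=0$ and

$$\delta_k(p,x-\chi_u+\chi_v)=\delta_k(q,y+\chi_u-\chi_v)=0\qquad(v\in V).$$

Then $f_k(x-\chi_u+\chi_v)-f_k(x)=p(v)$ and $f_k(y+\chi_u-\chi_v)-f_k(y)=-q(v)$. Suppose that (EXC) fails. Then $S=\{v\mid p(v)>q(v)\}$ contains every $v$ with $x(v)<y(v)$ and does not contain $u$. Hence $x(S)<y(S)$. Since $\delta_k(p,x)=\delta_k(q,y)=0$, we get

$$g_k(p)-g_k(p-\chi_S)+g_k(q)-g_k(q+\chi_S)\le x(S)-y(S)<0,$$

contrary to Proposition 6.

For the last assertion, fix $q_k\in\mathrm{dom}\,g_k$. Then

$$\langle q_1,x\rangle-g_1(q_1)\le f_1(x)\le f(x)-\langle q_2,x\rangle+g_2(q_2).$$

These are computable bounds once the two constants $g_k(q_k)$ are replaced by larger integers. By (2) they confine the zeros of $\delta_1(\cdot,x)$ to a computable finite set modulo $\mathbf 1$. So $f_1(x)$ is a maximum of finitely many computable numbers. ∎

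From here through Proposition 12 we take $V=\{1,2,3,4\}$, and $i,j,k,l$ denote distinct indices unless stated otherwise. Put

$$\omega_{ij}=\tfrac12(\chi_i+\chi_j-\chi_k-\chi_l),\qquad\omega=\omega_{12},\qquad X=H+\omega.$$

Each $c\in H$ is the center of an octahedron with the six vertices $c+\omega_{ij}\in X$. Its three diagonals correspond to the partitions $\pi=ij|kl$, which we call *types*. For $h:X\to\mathbf R$ define

$$\Sigma_\pi h(c)=h(c+\omega_{ij})+h(c-\omega_{ij}),\qquad E_\pi h(c)=\Sigma_\pi h(c)-\min_{\pi'}\Sigma_{\pi'}h(c).$$

We call $E_\pi h(c)$ an *excess*. The function $h$ is *Plücker* if at every $c$ at most one of its three excesses is positive.

Condition (1) for distinct indices says exactly that $x\mapsto f(x-\omega)$ is Plücker. Adding a separable function $\sum_i\theta_i(x(i))$ changes no excess, because it adds the same amount to the three sums $\Sigma_\pi$.

**Proposition 8** (a) *If $h_1,h_2$ are Plücker, then $E_\pi(h_1+h_2)=E_\pi h_1+E_\pi h_2$.*

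(b) *Let $\alpha=ij|kl$, $\beta=ik|jl$ and $\gamma=il|jk$. For every $h$ and every $z\in X$,*

$$\sum_{\pm}\Big[(E_\beta-E_\gamma)h(z\pm\omega_{ij})+(E_\gamma-E_\alpha)h(z\pm\omega_{ik})+(E_\alpha-E_\beta)h(z\pm\omega_{il})\Big]=0.$$

**Proof.** (a) At each $c$, each of $h_1,h_2$ has at least two minimizing types. So they have one in common.

(b) In each difference we may replace $E$ by $\Sigma$. Every value of $h$ that then occurs does so once with each sign. ∎

For $a\in\mathbf R^V$ with $a(V)\ne0$, let $T(a)$ be the tetrahedron with vertices $a-a(V)\chi_i$ $(i\in V)$. It equals $\{x\mid x(V)=0,\ x\ge a\}$ if $a(V)<0$, and $\{x\mid x(V)=0,\ x\le a\}$ if $a(V)>0$. We call the numbers $a(i)$ its *levels*.

A point of $T(a)$ is interior to an edge if exactly two of its coordinates equal the corresponding levels, and it is a vertex if three do. The edge on which coordinates $i,j$ are constant is parallel to $\chi_k-\chi_l$. We give it the type $ij|kl$. Let $1_T$ be the function on $X$ that is $1$ on $T$ and $0$ elsewhere.

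**Proposition 9** *Let $h=\sum_T\mu_T1_T$ be a locally finite sum over tetrahedra with integer levels. Up to a term independent of $\pi$, the number $\Sigma_\pi h(c)$ is the sum of $\mu_T$ over all $T$ for which $c$ is interior to an edge of type $\pi$.*

**Proof.** It suffices to treat one tetrahedron $T(a)$, and by symmetry we may take $a(V)<0$. If $c\not\ge a$, all three sums vanish. Otherwise let $J$ be the set of coordinates in which $c$ and $a$ agree. Then $c+\omega_{ij}\in T(a)$ if and only if $J\subseteq\{i,j\}$. For $|J|=0,1,3$ the three sums all equal $2,1,0$, respectively. For $|J|=2$ the sum is $1$ for the type determined by $J$ and $0$ for the others. ∎

Let $a(V)=-\lambda<0$. The *flower* at $a$ consists of the *core* $T(a)$ and the six *petals* $T_{ij}=T(a+\lambda\chi_i+\lambda\chi_j)$. The core has vertices $P_i=a+\lambda\chi_i$. The petal $T_{ij}$ has vertices $P_i,P_j,Q_{ijk},Q_{ijl}$, where

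$$Q_{ijk}=a+\lambda(\chi_i+\chi_j-\chi_k).$$

The twelve outer vertices are distinct. So the petals have 36 distinct edges, which we call the edges of the flower. Six of them are also the edges of the core. Each edge joins two points of $P_1+\lambda H$ that differ by $\lambda$ times a root. Consequently two edges can meet only in a common endpoint. We name four edges at $P_1$:

$$e_1=P_1P_2,\qquad e_2=P_1Q_{134},\qquad e_3=P_1Q_{124},\qquad e_4=P_1P_3.$$

Their directions from $P_1$ are $\chi_2-\chi_1$, $\chi_3-\chi_4$, $\chi_2-\chi_4$ and $\chi_3-\chi_1$. We call $e_1,e_2,e_3$ the *ports*.

A *network* is a locally finite family of pairwise disjoint flowers and of further tetrahedra, called *beads*, with two properties:

- All levels are even integers.
- Whenever an edge of a bead meets an edge of another bead or of a flower, the common point is a *crossing*: it lies on exactly two edges, it is interior to both, and their types differ.

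The *function of the network* is $h=\sum1_T$, summed over all petals and beads. Cores are omitted from this sum. A point is interior to at most two edges, so Proposition 9 gives

$$E_\pi h(c)=\begin{cases}1&\text{if $c$ is interior to an edge of type $\pi$,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition 10** *Let the function of a network be $h=h_1+h_2$, where $h_1,h_2$ are Plücker. For each edge $e$, of type $\pi$, the excess $E_\pi h_1(c)$ has the same value $t(e)\in[0,1]$ at all points $c\in H$ interior to $e$. Moreover:*

(a) *$t$ is constant on the edges of each bead;*

(b) *$\{t(e),t(e')\}=\{0,1\}$ whenever $e$ and $e'$ cross;*

(c) *$t(e_1)+t(e_2)=t(e_3)+t(e_4)$ in each flower.*

**Proof.** By Proposition 8(a), $0\le E_\pi h_1\le E_\pi h$. All vertices and crossings lie in $2H$, and two coordinates are even and constant on each edge.

Let $c\in2H$. The point $c+\chi_i-\chi_k$ can lie only on an edge that leaves $c$ in the direction $\chi_i-\chi_k$. So the only excess of $h_1$ that can be nonzero there is

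$$\tau_{ik}=E_{ik|jl}\,h_1(c+\chi_i-\chi_k),$$

and it vanishes if there is no such edge. The point $c+2\omega_{ij}$ has four odd coordinates and lies on no edge. Apply Proposition 8(b) at $z=c+\omega_{ij}$. The points $z\pm\omega_{ik}$ are $c+\chi_i-\chi_l$ and $c+\chi_j-\chi_k$, and the points $z\pm\omega_{il}$ are $c+\chi_i-\chi_k$ and $c+\chi_j-\chi_l$. We obtain

$$\tau_{ik}+\tau_{jl}-E_{ik|jl}\,h_1(c)=\tau_{il}+\tau_{jk}-E_{il|jk}\,h_1(c).\tag{4}$$

Suppose that $c$ is interior to an edge $e$ parallel to $\chi_i-\chi_k$. At most one other edge contains $c$, and its type differs from that of $e$. Name $j,l$ so that no edge through $c$ has type $il|jk$. Then $\tau_{jl}$ and the right side of (4) vanish, so $\tau_{ik}=E_{ik|jl}\,h_1(c)$. The same argument applies to $\tau_{ki}$. Thus the excess is constant along $e$.

At a vertex of a bead or a flower, all excesses vanish by (3). The three edges at a vertex of a bead have directions $\chi_i-\chi_v$ with $i$ fixed, or $\chi_v-\chi_k$ with $k$ fixed. Equation (4) gives $\tau_{ik}=\tau_{il}$ in the first case and $\tau_{ik}=\tau_{jk}$ in the second. This proves (a). Equation (4) at $P_1$ with $(i,j,k,l)=(2,3,1,4)$ is (c).

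At a crossing, at most one of $t(e),t(e')$ is positive, because $h_1$ is Plücker. At most one of $1-t(e),1-t(e')$ is positive, because $h_2$ is Plücker. This proves (b). ∎

We next describe the constraints to be encoded. A *system* $\Phi$ is given by a positive integer $m$ and a list of $\ell$ *links* $(q,s,q',s',d,\varepsilon)$, where $1\le q,q'\le m$, $1\le s,s'\le3$, $d\in H$ and $\varepsilon\in\{0,1\}$. A *solution* is a family of values $\xi(z,q,s)\in\{0,1\}$ such that, for all $z\in H$,

$$\xi(z,q,1)+\xi(z,q,2)-\xi(z,q,3)\in\{0,1\}\qquad(1\le q\le m),\tag{5}$$

$$\xi(z,q,s)+\xi(z+d,q',s')\equiv\varepsilon\pmod 2\qquad\text{for each link.}\tag{6}$$

Condition (5) says that $\xi(z,q,1)$, $\xi(z,q,2)$ and $1-\xi(z,q,3)$ are not all equal. We assume that every pair $(q,s)$ occurs in some link, adding the trivial link $(q,s,q,s,0,0)$ if necessary.

**Proposition 11** *From a system $\Phi$ one can compute a positive integer $N$ and a network invariant under $NH$ with the following properties.*

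(a) *It consists of a flower for each $(z,q)$, and a chain of beads $T^1,\dots,T^n$ with $n+1\equiv\varepsilon\pmod2$ for each link and each $z$. Translation by $Nz'$ replaces $z$ by $z+z'$. Each tetrahedron is disjoint from its other translates.*

(b) *Write $(z,q,s)$ for the port $e_s$ of flower $(z,q)$. Crossings occur between any two consecutive terms of each sequence*
$$(z,q,s),\ T^1,\ \dots,\ T^n,\ (z+d,q',s'),$$
*and nowhere else.*

(c) *If $d=0$ in all links, the part with $z=0$ can be computed in polynomial time, and its levels are bounded by a polynomial in $m+\ell$.*

**Proof.** We construct the family with rational levels and rescale it at the end. Distances are measured in the maximum norm.

*Flowers.* Put $\lambda=10(2\ell+1)$ and $N_0=4\lambda m$. Place flower $(z,q)$ at

$$a=N_0z+4\lambda q(\chi_1-\chi_2)-\lambda\chi_1.$$

Each flower lies within distance $\lambda$ of its vector $a$, and these vectors are at least $4\lambda$ apart. So the flowers are disjoint.

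Each port has $2\ell$ interior points in $10H$. For each link, mark such a point $A$ on port $(0,q,s)$ and such a point $B$ on port $(d,q',s')$. Choose all marked points distinct modulo $N_0H$. A marked point is at distance at least $10$ from the ends of its port and from every other flower edge.

*Chains.* Fix a link. Let $i_0$ be a coordinate that is constant on its first port, and $i_*$ one that is constant on its second. Choose a walk $a^1,\dots,a^n$ whose steps are roots, with

$$a^1=A-\mathbf 1+\chi_{i_0},\qquad a^n=B-\mathbf 1+\chi_{i_*}.$$

All its points have coordinate sum $-3$. We require that $n\ge3$, that $n+1\equiv\varepsilon\pmod 2$, and that the last step changes coordinate $i_*$. These requirements can be met by detours, since there are closed walks of lengths two and three.

Each step leaves two coordinates unchanged. So for $\nu=1,\dots,n-1$ we can choose $i_\nu\ne i_{\nu-1}$ with $a^\nu(i_\nu)=a^{\nu+1}(i_\nu)$. Then $i_{n-1}\ne i_*$.

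We keep the levels $a^1(i_0)$ and $a^n(i_*)$ fixed. All other levels of the chain are *parameters*, and the two equal levels $a^\nu(i_\nu)$ and $a^{\nu+1}(i_\nu)$ count as one parameter. Let $M$ be the number of parameters in all $\ell$ chains together. Increase them by the distinct amounts

$$\frac1{4(M+1)},\quad\frac2{4(M+1)},\quad\dots,\quad\frac M{4(M+1)},$$

all of which lie in $(0,\frac14)$. The beads are the resulting tetrahedra $T^\nu$ and their translates by $N_0H$. Each $T^\nu$ lies within distance $3$ of the original $a^\nu$. The end beads $T^1$ and $T^n$ lie within distance $3$ of $A$ and $B$.

*The required edges meet.* The point $A$ is interior to a facet of $T^1$, and the plane of that facet contains the port. The port extends beyond $T^1$, so it meets an edge of $T^1$. The same holds for $B$ and $T^n$.

Let $T(a),T(b)$ be consecutive beads with common level $a(i)=b(i)$, coming from a step $\chi_j-\chi_k$. Define $x$ by

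$$x(i)=a(i),\qquad x(j)=b(j),\qquad x(k)=a(k),\qquad x(V)=0.$$

Then $x(j)>a(j)$ and $x(k)>b(k)$. Before the increase we had $x(l)=a(l)+2=b(l)+2$, so we still have $x(l)>\max\{a(l),b(l)\}$. Hence $x$ lies on an edge of each bead.

*No other edges meet.* Let $x$ lie on an edge of a bead $T(a)$ and on an edge of another bead or a petal $T(b)$. Let $J$ and $J'$ be the sets of coordinates in which $x$ agrees with $a$ and $b$, respectively. Both have at least two elements.

A bead has at most one integer level. If $J\cup J'=V$, then $x(V)$ is an integer plus between one and four of the added amounts. Such a number is not zero. Thus $J\cup J'\ne V$, and therefore $a(i)=b(i)$ for some $i\in J\cap J'$.

Suppose that this level is not an integer. Its fractional part identifies the parameter. So the two tetrahedra are translates of one bead or of two consecutive beads. They meet, and they are small compared with $N_0$, so they are consecutive in one translate of a chain.

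Suppose that the level is an integer. Then $T(a)$ is an end bead. Distinct end beads are disjoint, so $T(b)$ is a petal. The edge of $T(b)$ in question comes within distance $3$ of the marked point of $T(a)$, so it is the port carrying that point.

In both cases $a$ and $b$ agree in only one coordinate. It follows that $|J|=|J'|=2$ and $|J\cap J'|=1$. So $x$ is interior to both edges, and their types differ. A third edge through $x$ would give three beads or ports that are pairwise consecutive in the sequences of (b). This is impossible because $n\ge3$.

Finally, multiply all coordinates by $8(M+1)$ and put $N=8(M+1)N_0$. All levels become even integers, and (a) and (b) hold. If all $d=0$, the walks can be chosen of length $O(N_0)$, which gives (c). ∎

Let $h$ be the function of this network. Let $\kappa\ge7$ be the number of cores, petals and beads modulo $NH$. Define

$$f(x)=2\kappa^2\|x\|_2^2+h(x+\omega)\quad(x\in H),\qquad g=f^\bullet.\tag{7}$$

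**Proposition 12** *The function $f$ is a finite sum of M-convex functions from $H$ to $\mathbf Z$, and the following are equivalent:*

(i) *$\Phi$ has a solution;*

(ii) *$f$ is the sum of two integer-valued M-convex functions;*

(iii) *$g$ is L₂-convex;*

(iv) *$f$ is M₂-convex.*

*If $f=f_1+f_2$ with $f_1,f_2$ M-convex, then the excesses of $f_1(\cdot-\omega)$ on the ports form a solution of $\Phi$.*

**Proof.** We begin with an observation.

*Claim.* If $h'$ is Plücker, $|h'|\le\kappa$ and $K\ge2\kappa$, then $K\|x\|_2^2+h'(x+\omega)$ is M-convex.

Indeed, (1) holds for distinct indices because the quadratic term is separable. If $i=j$ or $k=l$, the two terms of the minimum in (1) coincide. The quadratic term then contributes at least $2K$ to the left side minus the right side, and $h'$ contributes at least $-4\kappa$. The claim follows from (K1).

The sum of $1_T$ over the translates of one tetrahedron takes values in $\{0,1\}$ and is Plücker, by Propositions 9 and 11(a). So $f$ is a sum of $\kappa$ functions covered by the claim with $K=2\kappa$, where we take $h'=0$ for the cores.

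(i)⇒(ii). Fix a solution. In a flower whose ports have values $\xi_1,\xi_2,\xi_3$, assign the weights

$$\mu_{\rm core}=\xi_1-\xi_3,\qquad\mu_{T_{13}}=\xi_2,\qquad\mu_T=\xi_3\ \text{ for the other five petals.}$$

Let the weight of an edge be the sum of the weights of the tetrahedra that have it as an edge. The ports receive the weights $\xi_1,\xi_2,\xi_3$. Every other edge of the flower receives one of these or $\xi_1+\xi_2-\xi_3$. By (5), all edge weights lie in $\{0,1\}$.

Give the beads of each chain the weights $0$ and $1$ alternately, beginning with the value opposite to that of its first port. By (6) and the parity of $n$, any two crossing edges have different weights.

Put $h_1=\sum\mu_T1_T$ and $h_2=h-h_1$. The edge weights of $h_2$ are one minus those of $h_1$. By Proposition 9 both functions are Plücker. They are integer-valued. They are bounded in absolute value by $\kappa$, since all their coefficients lie in $\{0,\pm1\}$. By the claim, the two functions $\kappa^2\|x\|_2^2+h_k(x+\omega)$ are M-convex, and their sum is $f$.

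(ii)⇒(iii) is (K3), and (iii)⇒(iv) follows from Proposition 7.

(iv)⇒(i). Let $f=f_1+f_2$ with $f_1,f_2$ M-convex. Both have domain $H$. The functions $h_1=f_1(\cdot-\omega)$ and $h_2=h-h_1$ are Plücker, because $h_2$ differs from $f_2(\cdot-\omega)$ by a separable function. Apply Proposition 10. Every port is crossed, so its value is $0$ or $1$. Part (c), together with $0\le t(e_4)\le1$, gives (5). By parts (a) and (b), the value changes exactly $n+1$ times along each sequence in Proposition 11(b). This gives (6). ∎

The last proposition shows that a failure of L₂-convexity always has a finite witness. Here $V$ is arbitrary again. Let $g:\mathbf Z^V\to\mathbf R$ satisfy (TRF) with constant $r$, and put $B_n=\{p\in\mathbf Z^V\mid\|p\|_\infty\le n\}$. Consider the following condition.

**(C$_n$)** There are $g_1,g_2:B_n\to\mathbf R\cup\{+\infty\}$ such that:

- $g_1(0)=0$ and $g_2(0)=g(0)$;
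- both satisfy (SBF), and (TRF) with constant $r$, within $B_n$;
- $g_1(p_1)+g_2(p_2)\ge g(p_1+p_2)$ for all $p_1,p_2\in B_n$;
- for each $p\ge0$ with $\|p\|_1\le n$, equality holds for some $p_1,p_2\in B_{\|p\|_1}$ with $p_1+p_2=p$.

**Proposition 13** *The function $g$ is L₂-convex if and only if* (C$_n$) *holds for every $n$.*

**Proof.** Let $g$ be L₂-convex, and take a deconvolution that attains the infimum, by (K4). Translate the factors by opposite vectors and add opposite constants. We may then assume that $(0,0)$ attains the infimum at $0$ and that $g_1(0)=0$. The last part of (K4) gives the last item of (C$_n$) by induction on $\|p\|_1$. The other items are immediate.

Conversely, let $(g_1^n,g_2^n)$ satisfy (C$_n$). Then $g_1^n(p)\ge g(p)-g(0)$ and $g_2^n(p)\ge g(p)$ on $B_n$. So a subsequence converges pointwise in $\mathbf R\cup\{+\infty\}$. The limits $g_1,g_2$ are L-convex, and $g_1\Box g_2\ge g$. For each $p\ge0$, one of the finitely many pairs in $B_{\|p\|_1}$ gives equality infinitely often along the subsequence. Hence $g_1\Box g_2=g$ on nonnegative vectors, and (TRF) extends this to $\mathbf Z^V$. ∎

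**Proof of Theorem 2.** (a) A finite-valued function satisfies (SBF) if and only if

$$g(p+\chi_u)+g(p+\chi_v)\ge g(p)+g(p+\chi_u+\chi_v)\qquad(p\in\mathbf Z^V,\ u\ne v).\tag{8}$$

The second differences of a periodic quadratic function are periodic. So (8) and (TRF) are decidable for such functions. It remains to show that a finite-valued $g=g_1\Box g_2$ is L-convex when $|V|\le3$.

By (K4), $g$ satisfies (TRF). Take $p_k,q_k\in\mathrm{dom}\,g_k$ with $p_1+p_2=p+\chi_u$ and $q_1+q_2=p+\chi_v$. For some $k$, the vector $d=p_k-q_k$ satisfies $d(u)>d(v)$. Since $|V|\le3$, the set $S=\{w\mid d(w)>d(v)\}$ is $\{u\}$ or $V\setminus\{v\}$. Proposition 6, applied to $g_k$, gives

$$g_1(p_1)+g_2(p_2)+g_1(q_1)+g_2(q_2)\ge g(p+\chi_u-\chi_S)+g(p+\chi_v+\chi_S).$$

For either $S$, the right side equals that of (8), by (TRF). Taking infima proves (8).

(b), (c) For a periodic quadratic function, (TRF) is decidable. So is each (C$_n$): after choosing the two domains and the pairs that give equality, it is a finite system of linear inequalities. By Proposition 13, the periodic quadratic functions that are not L₂-convex can be enumerated. Thus the problem lies in $\Pi_1^0$.

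For hardness we use Berger's theorem [2]: deciding whether a finite set $W$ of Wang tiles tiles the plane is $\Pi_1^0$-complete. Let $V=\{1,2,3,4\}$, and use the basis $d_i=\chi_i-\chi_4$ $(i=1,2,3)$ of $H$. Introduce Boolean variables $y(z,w)$ for $z\in H$ and $w\in W$, with the clauses

$$\bigvee_{w\in W}y(z,w),\qquad\neg y(z,w)\vee\neg y(z+d_i,w').$$

The second clause is imposed for $i=1,2$ whenever $w'$ cannot follow $w$ in the $i$th direction of the plane. A tiling, repeated in every layer, satisfies these clauses. Conversely, a satisfying assignment gives a tiling: at each $z\in\mathbf Zd_1+\mathbf Zd_2$, take the first $w$ for which $y(z,w)$ is true.

We convert the clauses into not-all-equal constraints, written NAE, in the standard way. Add variables $\eta(z)$ with the constraints $\mathrm{NAE}(\eta(z),\neg\eta(z+d_i))$ for $i=1,2,3$. These make $\eta$ constant. Replace each clause at $z$ by NAE of its literals and $\eta(z)$. Solutions of the new constraints give solutions of the old ones after all variables are complemented if $\eta$ is true. Shorten long constraints by the rule

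$$\mathrm{NAE}(l_1,\dots,l_k)\iff\exists b:\ \mathrm{NAE}(l_1,l_2,b)\ \text{and}\ \mathrm{NAE}(\neg b,l_3,\dots,l_k),$$

and lengthen short ones by repeating a literal.

Now represent each constraint $\mathrm{NAE}(l_1,l_2,l_3)$ by (5), with its three values standing for $l_1,l_2,\neg l_3$. Link any two values that stand for literals of the same variable. Up to translation there are finitely many constraints and links. We have thus computed a system $\Phi$ that has a solution if and only if $W$ tiles the plane. A tiling can be computed from any solution.

Proposition 12 now proves (c). For (b) with $|V|=4$, it remains to describe the function $g$ in (7). Put $K=2\kappa^2$ and $\bar p=p-\frac14p(V)\mathbf 1$. Completing the square gives

$$g(p)=\frac{\|\bar p\|_2^2}{4K}-\min_{x\in H}\Big\{K\Big\|x-\frac{\bar p}{2K}\Big\|_2^2+h(x+\omega)\Big\}.$$

Adding $8KN\chi_i$ to $p$ moves $\bar p/2K$ by $N(4\chi_i-\mathbf 1)\in NH$, which leaves the minimum unchanged. The minimum is computable because $0\le h\le\kappa$. Hence $g$ is periodic quadratic, and its description can be computed from $W$.

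For $|V|>4$, put $g'(p,p')=g(p)$, where $p'$ denotes the additional variables. A deconvolution of $g$ extends to one of $g'$ in the same way. Conversely, let $(g_1',g_2')$ be a deconvolution of $g'$, and put $g_k(p)=\inf_{p'}g_k'(p,p')$. For any fixed $(q,q')\in\mathrm{dom}\,g_2'$ we have

$$g_1(p)\ge g(p+q)-g_2'(q,q')>-\infty,$$

and similarly $g_2>-\infty$. The functions $g_k$ inherit (SBF) and (TRF), and $g=g_1\Box g_2$. So $g'$ is L₂-convex if and only if $g$ is.

Both constructions preserve integrality of values. Together with Proposition 12(ii) and (K3), this proves the remark on integer-valued decompositions that follows the theorem. ∎

## 3 Applications

We first deduce Theorems 3 and 4 from the construction of Section 2, and then turn to matroids.

**Proof of Theorem 3.** Myers [13] constructed a finite set of Wang tiles that tiles the plane but has no computable tiling. Form $\Phi$, $f$ and $g$ from this set as in the proof of Theorem 2. Then $g$ is periodic quadratic and L₂-convex.

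Suppose that $g=g_1\Box g_2$ is a deconvolution with $g_1$ computable. By Proposition 7, $g_1^\bullet$ is a computable M-convex function, and $f-g_1^\bullet$ is M-convex on $H$. By Proposition 12, the excesses of $g_1^\bullet(\cdot-\omega)$ on the ports form a solution of $\Phi$. They equal $0$ or $1$, so they can be computed exactly from approximate values. We obtain a computable tiling, which is a contradiction. The same argument applies to $g_2$. ∎

**Proof of Theorem 4.** Not-all-equal 3-satisfiability is NP-complete [14]. As above, an instance gives a system $\Phi$ in which all links have $d=0$. Keep only the part $z=0$ of its network. This is a finite network. Let $h$ be its function and $\kappa$ its number of tetrahedra. By Proposition 11(c), all tetrahedra lie in $\{x\mid\|x\|_\infty\le R-4\}$ for a polynomially bounded integer $R$.

Put $K=2\kappa^2$ and

$$\theta(t)=\begin{cases}t^2&(|t|\le R),\\2R|t|-R^2&(|t|>R),\end{cases}\qquad f(x)=K\sum_{i\in V}\theta(x(i))+h(x+\omega).$$

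The proof of Proposition 12 applies with $\sum_i\theta(x(i))$ in place of $\|x\|_2^2$. Only the claim needs to be checked again, for functions $h'$ that vanish outside the tetrahedra. Consider an instance of (1) with $i=j$ or $k=l$. If $h'$ is nonzero at one of its points, then $\theta(t)=t^2$ at all coordinates involved, and the earlier estimate holds. Otherwise the inequality follows from the convexity of $\theta$. Therefore $g=f^\bullet$ is L₂-convex if and only if the instance is satisfiable.

Clearly $g(p+\mathbf 1)=g(p)$. If $p(i)-p(j)>4KR$ for some $i,j$, then $g(p)=+\infty$, as one sees along the ray in the direction $\chi_i-\chi_j$. Suppose that all these differences are at most $4KR$. If $x(i)>R$ and $x(j)<-R$, replacing $x$ by $x-\chi_i+\chi_j$ does not decrease $\langle p,x\rangle-f(x)$. So the supremum defining $g(p)$ may be restricted to points $x\in H$ whose coordinates are all at most $R$ or all at least $-R$. Such points satisfy $\|x\|_\infty\le3R$.

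Thus $\mathrm{dom}\,g$ has polynomially many points modulo $\mathbf 1$, and the table of $g$ can be computed in polynomial time. ∎

**Proof of Theorem 5.** The problem is in NP, because the two matroids may be truncated to rank three and then listed.

We reduce from not-all-equal 3-satisfiability. Replace each occurrence of a literal by a new variable. Tie it to the original variable by one constraint of the form $x\ne y$ if the literal is negative, and by two such constraints through a further new variable if it is positive. We obtain an equivalent instance with constraints $x\ne y$ and $\mathrm{NAE}(x,y,z)$ on distinct variables, in which two constraints share at most one variable. We take the truth values to be $1$ and $2$.

For each variable $x$ we form a set $F_x$ as follows.

- Put into $F_x$ three *private* elements, which belong to no other set.
- For each constraint $x\ne y$, put two new elements into both $F_x$ and $F_y$.
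- For each constraint $\mathrm{NAE}(x,y,z)$, with its variables in a fixed order, create two *twins* $a,a'$. Put both into $F_x$ and $F_y$, and put only $a$ into $F_z$.

Let $\mathcal I$ consist of the sets of size at most three that contain no pair of twins and are not three-element subsets of any $F_x$. This is an independence system of rank three, and it can be listed in polynomial time.

Suppose that $\mathcal I$ is the intersection of two matroids with rank functions $\rho_1,\rho_2$. Neither matroid has a loop. By Edmonds' intersection theorem [4], the largest size of a common independent subset of $F_x$, which is two, equals

$$\min_{A\subseteq F_x}\{\rho_1(A)+\rho_2(F_x\setminus A)\}.$$

If both parts of a minimizing partition were nonempty, each would have rank one. Two private elements would then be parallel in one of the matroids, contrary to the definition of $\mathcal I$. Hence we can choose $c(x)\in\{1,2\}$ with $\rho_{c(x)}(F_x)=2$.

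If $x,y$ are distinct and $c(x)=c(y)=k$, then

$$\rho_k(F_x\cap F_y)\le1.\tag{9}$$

Otherwise submodularity would give $\rho_k(F_x\cup F_y)=2$, although two private elements of $F_x$ and one of $F_y$ form a member of $\mathcal I$. By (9), $c$ satisfies every constraint $x\ne y$.

Suppose that $c(x)=c(y)=c(z)=k$ for a constraint $\mathrm{NAE}(x,y,z)$. By (9), its twins are parallel in matroid $k$. Then $\rho_k(F_z\cup\{a'\})=2$. But $a'$ and two private elements of $F_z$ form a member of $\mathcal I$, a contradiction. Hence $c$ is a solution.

Conversely, let $c$ be a solution. For $k=1,2$, declare the twins of $\mathrm{NAE}(x,y,z)$ *$k$-parallel* if $c(z)\ne k$. All other $k$-parallel classes are singletons. Call $F_x$ a *$k$-line* if $c(x)=k$.

Each $k$-line is a union of $k$-parallel classes. Indeed, only $F_z$ separates the twins of $\mathrm{NAE}(x,y,z)$, and they are not $k$-parallel when $F_z$ is a $k$-line.

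Two $k$-lines share at most one class. Their common elements come from a single constraint, which cannot be of the form $x\ne y$. For $\mathrm{NAE}(x,y,z)$, the set $F_z$ shares only $a$ with $F_x$ or $F_y$. If $F_x$ and $F_y$ are both $k$-lines, then $c(z)\ne k$, so their two common elements are $k$-parallel.

These classes and lines therefore define a matroid of rank at most three. Its independent sets are the sets of size at most three that contain no $k$-parallel pair and are not three-element subsets of a $k$-line. Each pair of twins is parallel in one of the two matroids, and each $F_x$ is a line of one of them. Hence their intersection is $\mathcal I$. ∎
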